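# Certifying Shuffled Differentially Private SGD via Dominating Triples

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private stochastic gradient descent (DP-SGD) is commonly run on shuffled batches, while its privacy is reported for Poisson sampling. Shuffling has lacked the tool that makes Poisson accounting tight: a lossless reduction from an adaptive run on arbitrary data to one explicit pair of distributions. We prove such a reduction. If one triple of distributions dominates the outputs of the changed record, its substitute and each other record, then the shuffled protocol is dominated by the non-adaptive shuffle of that triple. This holds for arbitrary adaptive mechanisms and every number of records, and it is attained with equality. Unlike the blanket and clone reductions, it does not require the other records to share a mixture component. For DP-SGD we obtain an accountant that is independent of dimension and batch size and needs only one-dimensional convolutions. A second argument extends it to many epochs with a single permutation. At any fixed $\varepsilon>0$, noise level and number of such epochs, the reported $\delta$ is within a factor $1+o(1)$ of the true worst case as the number of batches grows.

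## 1 Introduction

A privately trained model is only as trustworthy as the analysis behind its privacy parameters. These parameters are usually stated in terms of differential privacy (DP). Since shuffling uses batches of fixed size, we remove a record by replacing it with a null record whose gradient is zero (Kairouz et al., 2021; Chua et al., 2024a). Two datasets related in this way are called neighbors.

**Definition 1 ($(\varepsilon,\delta)$-DP).** For $\lambda>0$ let $H_\lambda(P\|Q):=\int(P-\lambda Q)_+$. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $H_{e^\varepsilon}(\mathcal M(D)\|\mathcal M(D'))\le\delta$ for all neighbors $D,D'$, in either order.

DP-SGD (Abadi et al., 2016) releases in round $r$ the vector
$$z_r=\sum_{x\in\mathcal B_r}\psi_r(x)+\mathcal N(0,\sigma^2I),\qquad \|\psi_r(x)\|\le1, \tag{1}$$
where $\mathcal B_r$ is the batch and $\psi_r(x)$ is the clipped gradient divided by the clipping bound. We let $\psi_r$ depend arbitrarily on earlier outputs. This covers non-convex losses, momentum and Adam. It also covers the random sparsification of Zhu & Blaschko (2023), for which (1) is read on the coordinates kept by the mask.

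Standard accountants assume that every record joins every batch independently. Implementations often shuffle the data and cut it into $T$ batches of size $B$. Zhu & Blaschko (2023) follow this convention, as do their baselines, and they find that the two samplers give nearly the same accuracy. Their privacy can nevertheless be very different. For $\sigma=1.3$, $T=10^4$ and $\delta=10^{-6}$, Chua et al. (2024a) show that one epoch has $\varepsilon<0.031$ under Poisson sampling and $\varepsilon>0.26$ under shuffling. To certify a shuffled run, one needs an upper bound to go with such lower bounds.

### 1.1 Our contribution

Under Poisson sampling, the unchanged records can be revealed at no cost. Under shuffling, revealing their positions also reveals the position of the changed record. A single step is therefore described by three distributions: the output $P$ on the changed record, the output $Q$ on its substitute, and the output $R$ on some other record. The difficulty is that $R$ differs from record to record, and that all three distributions depend on the past.

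We show that *it suffices to control one other record at a time*.

1. **A lossless comparison theorem for shuffling (Theorems 1 and 2).** If all triples $(P,Q,R)$ are dominated by a reference triple, the worst case is the non-adaptive protocol built from that triple, with all other records identical.
2. **An accountant for shuffled DP-SGD (Theorem 3).** The privacy curve is bounded by the expected positive part of an average of $T$ copies of one explicit real random variable. The same formula holds, with $\sigma/\sqrt E$ in place of $\sigma$, when one permutation is reused for $E$ epochs.
3. **Tightness (Theorem 4).** For one permutation and fixed $\varepsilon$, the accountant is asymptotically exact. It also locates the point at which a single shuffle stops protecting the data, namely $E=\frac12\sigma^2\log T$ epochs.

**Paper organization:** Section 2 reviews earlier work. Section 3 states the comparison theorem and treats DP-SGD. Section 4 turns the bound into an algorithm, and Section 5 compares it with lower bounds. The proofs are in the Appendix.

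## 2 Related works

Amplification by shuffling goes back to Erlingsson et al. (2019) and Cheu et al. (2019). Balle et al. (2019) extract a *blanket*, a mixture component common to all records. They bound $\delta$ by the expected positive part of an i.i.d. sum, and our bounds take the same form. Feldman et al. (2021) handle adaptive protocols by finding *clones* of the changed record in the outputs of the others. A stronger clone bound was left as a conjecture in the errata of Feldman et al. (2023). Su et al. (2026) show that the blanket is optimal among such decompositions, and they give lower bounds from identical other records. Takagi & Liew (2026) evaluate the blanket bound beyond pure local DP, including for scalar Gaussian mechanisms, and Shvets (2026) studies shuffle asymptotics at fixed composition. For the mechanism (1), the mass of the blanket tends to zero as the dimension grows. Our reduction uses no such decomposition.

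For shuffled DP-SGD, Chua et al. (2024a,b) prove lower bounds for one and several epochs, and they observe that the generic amplification bounds are loose. Ertan & van Dijk (2026) prove further limitations, and Annamalai et al. (2026) audit implementations. Tight analyses are available for balls-and-bins sampling, in which records choose their batches independently (Chua et al., 2025; Feldman & Shenfeld, 2025). That sampler does not produce batches of fixed size.

Dominating triples are modeled on the dominating pairs of Zhu et al. (2022). For reused permutations we borrow an idea from concurrent composition, where an interactive mechanism is represented by a non-interactive one (Lyu, 2022; Vadhan & Zhang, 2023).

## 3 Applying shuffling to private mechanisms

**Notation & Terminology.** A *sequential protocol* has $T$ steps. Step $t$ reads one record and releases $z_t$, whose law may depend on the record and on $z_{<t}$. Output spaces are standard Borel. The *shuffled protocol* feeds in $T$ records in uniformly random order.

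We compare the datasets $(x,x_1,\dots,x_{T-1})$ and $(x',x_1,\dots,x_{T-1})$, and write $\mathcal P,\mathcal Q$ for the two laws of the transcript. Given $z_{<t}$, the densities of $z_t$ on the records $x$, $x'$ and $x_j$ are $P_t$, $Q_t$ and $R_{t,j}$. We put $a_\pm:=\max(\pm a,0)$. For a random variable $W$, $\overline W$ is the average of $T$ independent copies. $\Phi$ is the standard normal distribution function.

### 3.1 Applying shuffling to arbitrary sequential protocols

In this subsection $x$ and $x'$ are any two records.

**Definition 2 (Dominating triple).** $(P^*,Q^*,R^*)$ *dominates* $(P,Q,R)$ if
$$\int(P-\lambda Q-yR)_+\le\int(P^*-\lambda Q^*-yR^*)_+\qquad\text{for all }\lambda>0,\ y\in\mathbb R .$$

This holds, for example, if one Markov kernel maps the first triple to the second.

**Theorem 1.** *Suppose that $(P_t^*,Q_t^*,R_t^*)$ dominates $(P_t,Q_t,R_{t,j})$ for every step $t$, history $z_{<t}$ and record $j$. Define*
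$$\mathcal P^*:=\frac1T\sum_{t=1}^TR_1^*\otimes\dots\otimes R_{t-1}^*\otimes P_t^*\otimes R_{t+1}^*\otimes\dots\otimes R_T^*,$$
*and define $\mathcal Q^*$ in the same way from $Q_t^*$. Then*
$$H_\lambda(\mathcal P\|\mathcal Q)\le H_\lambda(\mathcal P^*\|\mathcal Q^*)\qquad\text{for all }\lambda>0 .$$
*One protocol satisfying the assumption attains equality for all $\lambda$.*

By Blackwell (1953), the conclusion means that $(\mathcal P,\mathcal Q)$ is a post-processing of $(\mathcal P^*,\mathcal Q^*)$. The same comparison therefore holds for Rényi divergences and trade-off functions.

Theorem 1 follows from a stronger statement, in which the reference may depend on $\lambda$.

**Theorem 2.** *Fix $\lambda>0$. Let $X_1,\dots,X_T$ be independent integrable random variables and let $\eta_1,\dots,\eta_T\ge0$. Suppose that for every $t$, $z_{<t}$ and $j$,*
$$\int(P_t-\lambda Q_t-yR_{t,j})_+\le\eta_t+\mathbb E(X_t-y)_+\qquad\text{for all }y\in\mathbb R. \tag{2}$$
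*Then*
$$H_\lambda(\mathcal P\|\mathcal Q)\le\frac1T\sum_{t=1}^T\eta_t+\frac1T\,\mathbb E\Big(\sum_{t=1}^TX_t\Big)_+ .\tag{3}$$

A best choice of $(\eta_t,X_t)$ always exists, because the supremum of the left side of (2) over histories and records has the form of the right side (Lemma A.1).

The obstacle in the proof is that later outputs carry information about which records were used earlier. We handle it with a potential that keeps a separate term for each record that the changed record may have displaced. One step of this potential splits into terms that involve only two records. The main work is a sharp inequality for such a term (Lemma A.2).

> **Remark 1.** Particular choices of $X_t$ in Theorem 2 give the blanket bound of Balle et al. (2019) and the stronger clone bound conjectured by Feldman et al. (2023); see Appendix A.5. Condition (2) remains useful when the blanket is negligible, as it is for high-dimensional gradients.

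### 3.2 Applying shuffling to DP-SGD

Let $s\ge0$, $Z\sim\mathcal N(0,1)$ and $L_a:=\exp(asZ-a^2s^2/2)$. For $p,q>0$ define
$$X_s(p,q):=(pL_2-qL_1)_+-(qL_{-1}-p)_+ .\tag{4}$$

**Lemma 1.** *Let $P=\mathcal N(v,I)$, $Q=\mathcal N(0,I)$ and $R=\mathcal N(u,I)$ in any dimension, with $\|u\|,\|v\|\le s$. Then $\mathbb EX_s(p,q)=p-q$, and*
$$\int(pP-qQ-yR)_+\le\mathbb E(X_s(p,q)-y)_+\qquad\text{for all }y\in\mathbb R .$$
*If $\|v\|=s$, equality holds for $y\ge0$ when $u=-v$, and for $y\le0$ when $u=v$.*

Theorem 2 and Lemma 1 bound one epoch. When the permutation is reused, the queries to different batches are interleaved, and the protocol is no longer sequential. A separate argument, which cancels positive against negative mass between permutations that differ by a transposition, shows that the same bound still holds.

**Theorem 3.** *Shuffle $BT$ records once, cut them into $T$ batches of size $B$, and run (1) for $E$ epochs. Let $s=\sqrt E/\sigma$, and let $D'$ be obtained from $D$ by nulling one record. For every dimension, batch size and adaptive choice of gradients,*
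$$H_\lambda(\mathcal M(D)\|\mathcal M(D'))\le h(\lambda):=\mathbb E\Big(\overline{X_s(1,\lambda)}\Big)_+\qquad\text{for all }\lambda>0. \tag{5}$$
*In particular, the run is $(\varepsilon,\delta_{\rm up}(\varepsilon))$-DP with*
$$\delta_{\rm up}(\varepsilon):=\max\big\{h(e^\varepsilon),\ 1-e^\varepsilon+e^\varepsilon h(e^{-\varepsilon})\big\}.$$

Reshuffling is then handled by composition. The usual practice of drawing a new permutation in every epoch is the case $E=1$ below.

**Corollary 1.** *The largest convex function below $h$ equals $\lambda\mapsto\mathbb E(\ell-\lambda)_+$ for a random variable $\ell\ge0$ of mean one. If $K$ independent permutations are each used for $E$ epochs, then*
$$H_\lambda(\mathcal M(D)\|\mathcal M(D'))\le\mathbb E(\ell_1\cdots\ell_K-\lambda)_+\qquad\text{for all }\lambda>0,$$
*where the $\ell_i$ are independent copies of $\ell$.*

> **Remark 2.** The two terms of (4) come from two attacks. In the first, all other gradients oppose the gradient of the changed record. In the second, they all agree with it. Theorem 3 says that distinct gradients, extra dimensions and adaptivity can do no more harm than combining the upper tail of the first attack with the lower tail of the second.

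## 4 Implementation of the accountant

Algorithm 1 evaluates (5). Its rounding step follows the idea of Doroshenko et al. (2022).

> **Algorithm 1: Upper bound on $h(\lambda)$**
>
> **Input:** Number of batches $T$; $s=\sqrt E/\sigma$; $\lambda$; grid width $\Delta$; cutoff $M\in\Delta\mathbb N$.
>
> 1. Set $X=X_s(1,\lambda)$ and $\eta=\mathbb E(X-M)_+$.
> 2. Compute the law of $\tilde X$, obtained by clipping $X$ to $[-M,M]$ and rounding it without bias to an adjacent point of $\Delta\mathbb Z$.
> 3. Compute the $T$-fold convolution of this law by the fast Fourier transform.
> 4. Return $\eta+\frac1T\mathbb E(\tilde X_1+\dots+\tilde X_T)_+$.

In exact arithmetic the output is at least $h(\lambda)$. The term $\eta$ pays for clipping from above, clipping from below only increases the sum, and unbiased rounding increases the expectation by Jensen's inequality. The rounding errors are independent, centered and of variance at most $\Delta^2/4$. Hence the output exceeds $h(\lambda)$ by at most $\mathbb E(|X|-M)_++\Delta/(2\sqrt T)$.

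## 5 Tightness of the accountant

Let $\delta(\varepsilon)$ be the smallest $\delta$ that is valid for all runs in Theorem 3. Chua et al. (2024a,b) consider the run in which the changed record has gradient $1$ and all others have gradient $-1$. It gives the first inequality in
$$\delta_{\rm low}(\varepsilon):=\mathbb E\big(\overline{L_2-e^\varepsilon L_1}\big)_+\ \le\ \delta(\varepsilon)\ \le\ \delta_{\rm up}(\varepsilon).$$

**Theorem 4.** *Let $T\to\infty$.*

*(a) For fixed $s>0$ and $\varepsilon>0$, each of $\delta_{\rm low}(\varepsilon)$, $\delta(\varepsilon)$ and $\delta_{\rm up}(\varepsilon)$ equals*
$$(1+o(1))\ \mathbb E\big(L_2-e^\varepsilon L_1-(e^\varepsilon-1)T\big)_+ .$$

*(b) Let $E/\sigma^2=c\log T$ for a constant $c>0$. If $c<1/2$, then $\delta_{\rm up}(0)\to0$. If $c>1/2$, then $\delta_{\rm low}(\varepsilon)\to1$ for every fixed $\varepsilon$.*

> **Remark 3.** When $\varepsilon$ is of order $T^{-1/2}$, the central limit theorem applies, and the two bounds are governed by the standard deviations of $X_s(1,1)$ and $L_2-L_1$. These are not equal. Their ratio is approximately $1.015$, $1.10$ and $1.11$ for $s=1$, $1/2$ and $1/4$.

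## 6 Discussion and conclusion

Theorem 1 reduces the privacy analysis of a shuffled protocol to a calculation about one step and three records, and the reduction loses nothing. For DP-SGD this calculation is Lemma 1. The resulting guarantee applies to fixed-size shuffled batches without any change to training.

**Scope and Limitations:** Theorem 1 is exact for the class of protocols defined by a dominating triple. The variable (4) combines two different Gaussian instances, so Theorem 3 is an upper bound for DP-SGD, and we do not determine the exact curve at finite $T$. Theorem 4 concerns a single permutation, and we do not claim that Corollary 1 is asymptotically exact. Our treatment of reused permutations is specific to Gaussian noise and nulled records. We assume a uniform secret permutation and a dataset size divisible by $B$. We report no numerical evaluation of Algorithm 1.

## References

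- M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, L. Zhang. Deep learning with differential privacy. CCS, 2016.
- M. S. M. S. Annamalai, B. Balle, J. Hayes, E. De Cristofaro. To shuffle or not to shuffle: Auditing DP-SGD with shuffling. NDSS, 2026.
- B. Balle, J. Bell, A. Gascón, K. Nissim. The privacy blanket of the shuffle model. CRYPTO, 2019.
- D. Blackwell. Equivalent comparisons of experiments. Ann. Math. Statist., 1953.
- A. Cheu, A. Smith, J. Ullman, D. Zeber, M. Zhilyaev. Distributed differential privacy via shuffling. EUROCRYPT, 2019.
- L. Chua, B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sinha, C. Zhang. How private are DP-SGD implementations? ICML, 2024a.
- L. Chua et al. Scalable DP-SGD: Shuffling vs. Poisson subsampling. NeurIPS, 2024b.
- L. Chua et al. Balls-and-bins sampling for DP-SGD. AISTATS, 2025.
- V. Doroshenko, B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi. Connect the dots: Tighter discrete approximations of privacy loss distributions. PETS, 2022.
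- Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, A. Thakurta. Amplification by shuffling: From local to central differential privacy via anonymity. SODA, 2019.
- M. B. Ertan, M. van Dijk. Fundamental limitations of favorable privacy-utility guarantees for DP-SGD. arXiv:2601.10237, 2026.
- V. Feldman, A. McMillan, K. Talwar. Hiding among the clones. FOCS, 2021.
- V. Feldman, A. McMillan, K. Talwar. Stronger privacy amplification by shuffling for Rényi and approximate differential privacy. SODA, 2023. Errata in arXiv:2208.04591v2.
- V. Feldman, M. Shenfeld. Privacy amplification by random allocation. arXiv preprint, 2025.
- P. Kairouz, S. Oh, P. Viswanath. The composition theorem for differential privacy. ICML, 2015.
- P. Kairouz, B. McMahan, S. Song, O. Thakkar, A. Thakurta, Z. Xu. Practical and private (deep) learning without sampling or shuffling. ICML, 2021.
- L. Leskelä, M. Vihola. Conditional convex orders and measurable martingale couplings. Bernoulli, 2017.
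- X. Lyu. Composition theorems for interactive differential privacy. NeurIPS, 2022.
- A. Shvets. Fixed-composition shuffle asymptotics in the full-support Gaussian regime. arXiv:2602.09029, 2026.
- P. Su, H. Cheng, P. Wang. Decomposition-based optimal bounds for privacy amplification via shuffling. IEEE S&P, 2026.
- S. Takagi, S. P. Liew. Analysis of shuffling beyond pure local differential privacy. PODS, 2026.
- S. Vadhan, W. Zhang. Concurrent composition theorems for differential privacy. STOC, 2023.
- B. von Bahr, C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. Ann. Math. Statist., 1965.
- J. Zhu, M. B. Blaschko. Improving differentially private SGD via randomly sparsified gradients. TMLR, 2023.
- Y. Zhu, J. Dong, Y.-X. Wang. Optimal accounting of differential privacy via characteristic function. AISTATS, 2022.

# Appendix

Appendix A proves the comparison theorem. Appendix B treats one epoch of DP-SGD, Appendix C treats reused permutations, and Appendix D proves tightness.

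## A Proof of applying shuffling to arbitrary sequential protocols

### A.1 Profiles and perspectives

Put $m=1-\lambda$. A *pair* $(\mu,R)$ consists of two integrable functions on a measure space with $R\ge0$, $\int R=1$ and $\int\mu=m$. Its *profile* is $\Pi(y)=\int(\mu-yR)_+$. We write $(\mu,R)\preceq(\mu',R')$ if the profiles satisfy $\Pi\le\Pi'$ everywhere.

Let $V:\mathbb R\to\mathbb R$ be Lipschitz, and either convex or piecewise linear with finitely many pieces. Its *perspective* is $V(a,b):=bV(a/b)$ for $b>0$, extended continuously to $b=0$. Taking perspectives preserves sums, maxima and inequalities. The perspective of a convex function is convex and positively homogeneous, hence subadditive.

**Lemma A.1.**

*(i) A function $\Pi$ is a profile if and only if it is convex and $\Pi(y)-(m-y)_+$ is nonnegative and bounded. In that case $\Pi(y)=\eta+\mathbb E(X-y)_+$ for some $\eta\ge0$ and integrable $X$.*

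*(ii) If $(\mu,R)\preceq(\mu',R')$, then $\int V(\mu,R)\le\int V(\mu',R')$ for every convex Lipschitz $V$.*

*(iii) If the two profiles also agree at $0$, the same holds for piecewise linear $V$ that is convex on each of $(-\infty,0]$ and $[0,\infty)$.*

*Proof.* (i) A profile is convex and satisfies $0\le\Pi(y)-(m-y)_+\le\int|\mu|$. Conversely, the slopes of such a function increase from $-1$ to $0$. Define $X$ by letting $\Pr(X>y)$ be minus the right derivative of $\Pi$ at $y$, and put $\eta=\Pi(+\infty)$. Boundedness makes $X$ integrable, and $\Pi(y)=\eta+\mathbb E(X-y)_+$. Letting $y\to-\infty$ shows that $\eta':=\eta+\mathbb EX-m\ge0$. Take $(\mu,R)=(X,1)$ on the probability space of $X$, and add two unit atoms with values $(\eta,0)$ and $(-\eta',0)$. This pair has profile $\Pi$.

(ii), (iii) With $\beta=V'(-\infty)$ and the finite signed measure $V''$,
$$V(x)=V(0)+\beta x+\int\big[(x-y)_+-(-y)_+\big]V''(dy).$$
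The integrand is at most $|x|$ in absolute value, so Fubini's theorem gives
$$\int V(\mu,R)=V(0)+\beta m+\int\big[\Pi(y)-(-y)_+\big]V''(dy).$$
In case (ii), $V''\ge0$. In case (iii), $V''\ge0$ away from $0$. ∎

### A.2 An inequality for two records

For convex Lipschitz $V$, a finite nonempty set $A$ and $b\ge0$, define
$$V^\Box\big((a_j)_{j\in A};b\big):=\min\Big\{\sum_{j\in A}V(a_j,b_j):\ b_j\ge0,\ \sum_{j\in A}b_j=b\Big\}.$$
This function is continuous, and it is convex and positively homogeneous in all its arguments jointly.

For a reference pair $(\mu^*,R^*)$, define $\mathsf TV(x):=\int V(xR^*+\mu^*,R^*)$. This is again convex and Lipschitz, and its perspective is
$$\mathsf TV(a,r)=\int V(aR^*+r\mu^*,rR^*).$$

**Lemma A.2.** *Let $(\mu,R_1)\preceq(\mu^*,R^*)$ and $(\mu,R_2)\preceq(\mu^*,R^*)$. For every convex Lipschitz $V$, $a\in\mathbb R$ and $r_1,r_2\ge0$,*
$$\int V^\Box\big(aR_2+r_1\mu,\ aR_1+r_2\mu;\ r_1R_1+r_2R_2\big)\le\mathsf TV(a,r_1)+\mathsf TV(a,r_2).$$

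If the last argument were $r_1R_2+r_2R_1$, this would follow at once from Lemma A.1(ii). The content of the lemma is that the indices may be crossed.

*Proof.* Write $a_1=aR_2+r_1\mu$, $a_2=aR_1+r_2\mu$ and $b=r_1R_1+r_2R_2$. By symmetry assume $\rho:=r_1-r_2\ge0$.

*Step 1: a basic family of inequalities.* Let $N(x)=\alpha x_++\beta x_-$ with $\alpha,\beta\ge0$. Put $n_j(x)=N(a+r_jx)$ and $F=\max(n_1,r_1)+\max(n_2,r_2)$. We show that
$$\int\max\{N(a_1)+N(a_2),\,b\}\le\int F(\mu^*,R^*).\tag{6}$$

We first find a function $c(x)=c_+x_++c_-x_-$ such that $c(x)$ lies between $n_1(x)-n_2(x)$ and $\rho$ for every $x$. Suppose $a\ge0$; for $a<0$ the two half-lines exchange roles.

For $x\ge0$ we have $n_1(x)-n_2(x)=\alpha\rho x$, so we take $c_+=\alpha\rho$. For $x=-1/q$ with $q>0$, we need $c_-$ to lie between
$$\varphi_1(q)=N(aq-r_1)-N(aq-r_2)\qquad\text{and}\qquad\varphi_2(q)=\rho q .$$
By convexity of $N$, $\varphi_1$ is nonincreasing, and $\varphi_2$ is nondecreasing. Hence $\min_i\varphi_i(q)\le\max_i\varphi_i(q')$ for all $q,q'$: use $\varphi_2$ if $q\le q'$ and $\varphi_1$ otherwise. So $c_-=\sup_q\min_i\varphi_i(q)$ works.

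Now define
$$f=\max(n_2+c,\ r_1),\qquad g=\max(n_1-c,\ r_2).$$
By the choice of $c$, both $n_2+c+r_2$ and $n_1-c+r_1$ are at most $\max(n_1+r_2,\ n_2+r_1)$. Therefore $f+g\le F$. On the other hand, adding the first entries of the two maxima, or the second entries, gives the pointwise bound
$$f(\mu,R_1)+g(\mu,R_2)\ge\max\{N(a_1)+N(a_2),\,b\},$$
because the two terms $c(\mu)$ cancel.

The profiles of $(\mu,R_1)$ and $(\mu,R_2)$ both equal $\int\mu_+$ at $0$. By Lemma A.1(i), their maximum is the profile of a pair $(\mu^\circ,R^\circ)\preceq(\mu^*,R^*)$, and it has the same value at $0$. The functions $f$ and $g$ are piecewise linear and convex on each half-line, and $F$ is convex. Lemma A.1(iii) and (ii) give
$$\int f(\mu,R_1)+\int g(\mu,R_2)\le\int(f+g)(\mu^\circ,R^\circ)\le\int F(\mu^\circ,R^\circ)\le\int F(\mu^*,R^*).$$
This proves (6). Subtracting $r_1+r_2$ from both sides,
$$\int\big(N(a_1)+N(a_2)-b\big)_+\le\sum_{j=1}^2\int\big(N(aR^*+r_j\mu^*)-r_jR^*\big)_+ .\tag{7}$$

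*Step 2: general $V$.* Adding an affine function to $V$ changes both sides of the lemma by the same amount. We may thus assume $V\ge0$ and $V(0)=0$. Then $V(u,w)$ is nonincreasing in $w$.

For $\tau\ge0$ let $G_\tau(u)=\inf_{w\ge0}[V(u,w)+\tau w]$. This is nonnegative and positively homogeneous in $u$. In $\tau$ it is concave, nondecreasing and upper semicontinuous, hence continuous. Therefore
$$G_\tau=G_0+\int_0^\tau N_\theta\,d\theta,$$
where each $N_\theta$ has the form used in Step 1 and is nonincreasing in $\theta$.

The function $w\mapsto V^\Box(u_1,u_2;w)$ is convex, continuous and nonincreasing on $[0,\infty)$, and
$$\inf_{w\ge0}\big[V^\Box(u_1,u_2;w)+\tau w\big]=G_\tau(u_1)+G_\tau(u_2).$$
Convex duality gives
$$\begin{aligned}V^\Box(u_1,u_2;w)&=\sup_{\tau\ge0}\big[G_\tau(u_1)+G_\tau(u_2)-\tau w\big]\\&=G_0(u_1)+G_0(u_2)+\int_0^\infty\big(N_\theta(u_1)+N_\theta(u_2)-w\big)_+d\theta .\end{aligned}\tag{8}$$
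Taking $u_2=0$,
$$V(u,w)=G_0(u)+\int_0^\infty(N_\theta(u)-w)_+\,d\theta.\tag{9}$$
Apply (8) to $(a_1,a_2;b)$ and integrate. Lemma A.1(ii) gives $\int G_0(a_j)\le\int G_0(aR^*+r_j\mu^*)$, and (7) bounds the term for each $\theta$. By Tonelli's theorem and (9), these bounds add up to $\mathsf TV(a,r_1)+\mathsf TV(a,r_2)$. ∎

### A.3 Proof of Theorem 2

For $T=1$ the claim is (2) at $y=0$, so let $T\ge2$. At each history, take densities with respect to the sum of the $T+1$ output laws. Integrals over transcripts are iterated integrals. Put $\mu_t=P_t-\lambda Q_t$.

By (2) and Lemma A.1(i), $\eta_t+\mathbb E(X_t-y)_+$ is the profile of a pair $(\mu_t^*,R_t^*)$, and $(\mu_t,R_{t,j})\preceq(\mu_t^*,R_t^*)$. For the pair built in that lemma, the operator of Appendix A.2 is
$$\mathsf T_tV(x)=\mathbb EV(x+X_t)+\eta_tV(1,0)+\eta_t'V(-1,0).\tag{10}$$

For $A\subseteq[T-1]$ we define two functions of the transcript.

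- $U_A$ is the sum of $\prod_{l\le|A|}R_{l,\pi(l)}$ over all orderings $\pi$ of $A$.
- $M_A$ is the same sum over all orderings of $A$ together with the changed record. These have $|A|+1$ steps, and the changed record contributes the factor $\mu_l$ at its position $l$.

Thus $U_\emptyset=1$, $M_\emptyset=\mu_1$ and $M_{[T-1]}=T!\,(\mathcal P-\lambda\mathcal Q)$. Write $A-j$ for $A\setminus\{j\}$. Sorting the orderings by their last entry gives
$$U_A=\sum_{j\in A}U_{A-j}R_{t,j}\quad(|A|=t),\qquad M_A=\sum_{i\in A}M_{A-i}R_{t,i}+U_A\,\mu_t\quad(|A|=t-1).\tag{11}$$

For $|A|=t\ge1$, define the potential
$$\Psi(A,V):=\int V^\Box\big((M_{A-j})_{j\in A};\,U_A\big)\,dz_{\le t}.$$
We claim that for every convex Lipschitz $V$,
$$\Psi(A,V)\le t!\,(\mathsf T_1\cdots\mathsf T_tV)(0).\tag{12}$$

For $t=1$ this is Lemma A.1(ii). Let $t\ge2$ and fix $z_{<t}$. Put $a_{ij}=a_{ji}=M_{A-i-j}$. For each $j\in A$, choose a split $U_{A-j}=\sum_{i\in A-j}r_{ji}$ that attains the minimum in
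$$(\mathsf T_tV)^\Box\big((a_{ij})_{i\in A-j};\,U_{A-j}\big).$$
By (11),
$$M_{A-j}=\sum_{i\in A-j}\big(a_{ij}R_{t,i}+r_{ji}\mu_t\big),\qquad U_A=\sum_{\{i,j\}\subseteq A}\big(r_{ji}R_{t,j}+r_{ij}R_{t,i}\big),$$
where the last sum is over two-element subsets. Subadditivity of $V^\Box$ gives
$$V^\Box\big((M_{A-j})_j;U_A\big)\le\sum_{\{i,j\}\subseteq A}V^\Box\big(a_{ij}R_{t,i}+r_{ji}\mu_t,\ a_{ij}R_{t,j}+r_{ij}\mu_t;\ r_{ji}R_{t,j}+r_{ij}R_{t,i}\big).$$
By Lemma A.2, the integral of the right side over $z_t$ is at most
$$\sum_{j\in A}\sum_{i\in A-j}\mathsf T_tV(a_{ij},r_{ji})=\sum_{j\in A}(\mathsf T_tV)^\Box\big((M_{A-j-i})_{i\in A-j};\,U_{A-j}\big).$$
Integrating over $z_{<t}$ yields $\Psi(A,V)\le\sum_{j\in A}\Psi(A-j,\mathsf T_tV)$. This proves (12) by induction.

Finally let $A=[T-1]$ and $V(x)=x_+$, and fix $z_{<T}$. For any split $U_A=\sum_jb_j$ into nonnegative parts, (11) and Lemma A.1(ii) give
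$$\int(M_A)_+\,dz_T\le\sum_{j\in A}\int\big(M_{A-j}R_{T,j}+b_j\mu_T\big)_+dz_T\le\sum_{j\in A}\mathsf T_TV(M_{A-j},b_j).$$
Minimize over the split, integrate over $z_{<T}$, and use (12):
$$T!\,H_\lambda(\mathcal P\|\mathcal Q)\le\Psi(A,\mathsf T_TV)\le(T-1)!\,(\mathsf T_1\cdots\mathsf T_TV)(0).$$
Here $V(1,0)=1$ and $V(-1,0)=0$, and the operators (10) preserve these two values. Hence $(\mathsf T_1\cdots\mathsf T_TV)(0)=\sum_t\eta_t+\mathbb E(\sum_tX_t)_+$, which gives (3). ∎

### A.4 Proof of Theorem 1

Fix $\lambda$. Let $X_t=(P_t^*-\lambda Q_t^*)/R_t^*$ under $R_t^*$, and let $\eta_t=\int_{\{R_t^*=0\}}(P_t^*-\lambda Q_t^*)_+$. Domination then gives (2).

The right side of (3) equals $\int(\mathcal P^*-\lambda\mathcal Q^*)_+$. Indeed, the region where all $R_t^*$ are positive contributes $\frac1T\mathbb E(\sum_tX_t)_+$. The region where only $R_t^*$ vanishes contributes $\eta_t/T$. Elsewhere the integrand is zero.

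Equality holds for the protocol whose step $t$ outputs $P_t^*$ on $x$, $Q_t^*$ on $x'$, and $R_t^*$ on every other record. ∎

### A.5 Proof of Remark 1

*Blanket.* Let $P,Q$ be fixed, and let $R_{t,j}\ge\omega$ for a positive sub-probability density $\omega$. Let $X=(P-\lambda Q)/\omega$ under $\omega$, and $X=0$ with the remaining probability. For $y\ge0$, (2) holds with $\eta_t=0$ because $R_{t,j}\ge\omega$. For $y\le0$, use the same bound in the identity $\int(\mu-yR)_+=m-y+\int(yR-\mu)_+$. Then (3) is the blanket bound.

*Clones.* Let every step be $\varepsilon_0$-locally private, and put $k=e^{\varepsilon_0}$ and $p=1/(k+1)$. The conjectured pair is equivalent to the pair $(\mathcal P^*,\mathcal Q^*)$ built from
$$P^*=(kp,p,0),\qquad Q^*=(p,kp,0),\qquad R^*=(p,p,1-2p).$$
For $\lambda\notin[1/k,k]$, both divergences equal $(1-\lambda)_+$. Otherwise, $W=(P_t-\lambda Q_t)/R_{t,j}$ lies in $[1-\lambda k,\ k-\lambda]$ and has mean $1-\lambda$ under $R_{t,j}$. Also $\mathbb EW_+=H_\lambda(P_t\|Q_t)\le p(k-\lambda)$, since randomized response dominates every $\varepsilon_0$-DP pair (Kairouz et al., 2015). Let $X=(P^*-\lambda Q^*)/R^*$ under $R^*$. Then (2) holds with $\eta_t=0$ at $y=0$, and with equality for $y\le1-\lambda k$ and $y\ge k-\lambda$. On the two remaining intervals, its left side is convex and its right side is linear. ∎

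## B Proof of applying shuffling to DP-SGD

### B.1 Proof of Lemma 1

The case $s=0$ is trivial. The first term of (4) is positive when $sZ>\log(q/p)+3s^2/2$, and the second when $sZ<\log(q/p)-s^2/2$. So the two terms are the positive and negative parts of $X=X_s(p,q)$.

Let $P^0=\mathcal N(s,1)$ and $Q^0=\mathcal N(0,1)$. Under $R$, the ratio $(pP^0-qQ^0)/R$ has the law of $pL_2-qL_1$ if $R=\mathcal N(-s,1)$, and the law of $p-qL_{-1}$ if $R=\mathcal N(s,1)$. Hence $\mathbb EX_\pm=\int(pP^0-qQ^0)_\pm$ and $\mathbb EX=p-q$. For $y\ge0$, $\mathbb E(W-y)_+$ depends only on the law of $W_+$. For $y\le0$, it depends only on $\mathbb EW$ and the law of $W_-$. This gives the two equality cases.

In general, let $S$ be an event with $Q(S)=\Phi(\zeta)$. The Neyman–Pearson lemma gives
$$P(S)\le\Phi(\zeta+s),\qquad \Phi(\zeta-s)\le R(S)\le\Phi(\zeta+s).$$
So $pP(S)-qQ(S)-yR(S)$ is at most the value of the half-line $(-\zeta,\infty)$ in the equality case that matches the sign of $y$. Taking the supremum over $S$ proves the lemma. ∎

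### B.2 Reduction to batches of size one, and Theorem 3 for one epoch

View the permutation as a placement of the records in a table with $T$ rows, the batches, and $B$ columns. Condition on the column of the changed record, on the contents of all other columns, and on data-independent randomness such as sparsification masks. This information has the same law for $D$ and $D'$. By joint convexity of $H_\lambda$, it suffices to prove (5) conditionally.

The remaining $T$ records, which include the changed one, are now uniformly permuted over $T$ *slots*, one in each batch. In each round, the contribution of the other columns is a known function of the history. Subtracting it and dividing by $\sigma$ is a bijection of transcripts. After this change, round $r$ outputs
$$\mathcal N(v_r,I),\qquad\mathcal N(0,I)\qquad\text{or}\qquad\mathcal N(u_{r,j},I)$$
when its slot holds the changed record, the null record or record $j$, respectively. The vectors depend on the history and have norm at most $1/\sigma$.

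For $E=1$, (5) now follows from Lemma 1 and Theorem 2. For every $E$, the formula for $\delta_{\rm up}$ follows from (5) and the identity $H_\lambda(Q\|P)=1-\lambda+\lambda H_{1/\lambda}(P\|Q)$. ∎

### B.3 Proof of Corollary 1

Jensen's inequality gives $(1-\lambda)_+\le h(\lambda)\le\mathbb E(L_1-\lambda)_+$. The largest convex minorant $\hat h$ satisfies the same bounds. Its extension by $1-\lambda$ to $\lambda\le0$ is therefore convex. The construction in Lemma A.1(i) then writes $\hat h(\lambda)=\mathbb E(\ell-\lambda)_+$ with $\ell\ge0$ and $\mathbb E\ell=1$.

Given any earlier outputs, the divergence $H_\lambda$ of one block of $E$ epochs is convex in $\lambda$ and at most $h(\lambda)$, so it is at most $\hat h(\lambda)$. Thus the pair of distributions with likelihood ratio $\ell$ dominates each block. An adaptive composition is dominated by the product of dominating pairs (Zhu et al., 2022), which gives the claim. ∎

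## C Proof of Theorem 3 for a reused permutation

We continue from Appendix B.2, with $T\ge2$. (For $T=1$, the claim is the calculation of $\mathbb EX_+$ at the end of Appendix C.1.) Append to every output one coordinate in which only the changed record has a nonzero mean, chosen so that $\|v_r\|=1/\sigma$. The gradients ignore this coordinate, so adding it can only increase $H_\lambda$.

Let $z$ be the full transcript. In this appendix, $P_t$, $Q_t$ and $R_{t,j}$ denote the products of the respective Gaussian densities over the $E$ rounds of slot $t$. They are positive functions of $z$. Put $\mu_t=P_t-\lambda Q_t$ and $X=X_s(1,\lambda)$. For any map $\kappa:[T]\to[T-1]$, the function $R_\kappa=\prod_tR_{t,\kappa(t)}$ is the density of the transcript when each slot $t$ holds a copy of record $\kappa(t)$.

### C.1 Auxiliary variables

**Lemma C.1.** *There are random variables $\xi_{t,j}$, independent given $z$, such that:*

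*(a) for every $\kappa$, if $z\sim R_\kappa$, then $\xi_{1,\kappa(1)},\dots,\xi_{T,\kappa(T)}$ are independent copies of $X$;*

*(b) $R_{t,j}\,\mathbb E[(\xi_{t,j})_\pm\mid z]=(\mu_t)_\pm$ for almost every $z$.*

*Proof.* Fix $t$ and $j$. After round $r$, let $p$ and $q$ be the values of $P_t/R_{t,j}$ and $\lambda Q_t/R_{t,j}$ computed from the rounds so far, and let $k$ be the number of rounds left for slot $t$. Let $\Lambda^r_{t,j}$ be the law of $X_{\sqrt k/\sigma}(p,q)$. This law changes only in rounds of slot $t$. It starts as the law of $X$ and ends as the point mass at $\mu_t/R_{t,j}$.

Let $r$ be a round of slot $t$, fix $z_{<r}$, and let $k$ rounds of the slot remain after round $r$. Let $\bar\Lambda$ be the average of $\Lambda^r_{t,j}$ over $z_r\sim\mathcal N(u_{r,j},I)$. It has the same mean as $\Lambda^{r-1}_{t,j}$. By the equality cases of Lemma 1, for each $y$,
$$\int(x-y)_+\,\bar\Lambda(dx)=\int(pP-qQ-yR)_+ .$$
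Here $p,q$ are the values before round $r$, and $P,Q,R$ are Gaussians with identity covariance and means $(v_r,\sqrt k/\sigma)$, $0$ and $(u_{r,j},\mp\sqrt k/\sigma)$, the sign depending on that of $y$. These means have norm at most $\sqrt{k+1}/\sigma$. The inequality of Lemma 1 therefore shows that $\bar\Lambda$ is below $\Lambda^{r-1}_{t,j}$ in the convex order.

We use the measurable form of Strassen's theorem (Leskelä & Vihola, 2017): if two measurable families of integrable laws on $\mathbb R$ are pointwise in convex order, they have martingale couplings that depend measurably on the parameter. It provides a mean-preserving Markov kernel, depending only on $z_{<r}$, that maps $\bar\Lambda$ to $\Lambda^{r-1}_{t,j}$.

Given $z$, start from $\xi^{ET}_{t,j}=\mu_t/R_{t,j}$ and go backwards through the rounds. In a round of slot $t$, obtain $\xi^{r-1}_{t,j}$ from $\xi^r_{t,j}$ by this kernel, with fresh randomness. In other rounds, keep the value. Put $\xi_{t,j}=\xi^0_{t,j}$.

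Let $z\sim R_\kappa$. We claim that, given $z_{\le r}$, the variables $\xi^r_{t,\kappa(t)}$ for $t\in[T]$ are independent with laws $\Lambda^r_{t,\kappa(t)}$. This is clear for $r=ET$. Suppose it holds for a round $r$ of slot $t$. The laws of the other slots do not depend on $z_r$. So, given $z_{<r}$, their variables are independent of each other and of $\xi^r_{t,\kappa(t)}$, which has law $\bar\Lambda$. Applying the kernel gives the claim for $r-1$. The case $r=0$ is (a).

For (b), choose $\kappa$ with $\kappa(t)=j$. The kernels preserve means, so $\mathbb E[\xi_{t,j}\mid z]=\mu_t/R_{t,j}$. Jensen's inequality gives
$$\mathbb E[(\xi_{t,j})_+\mid z]\ge(\mu_t)_+/R_{t,j}.\tag{13}$$
Under $R_\kappa$, the left side has expectation $\mathbb EX_+$. The expectation of the right side is the divergence $H_\lambda$ between the runs with the changed record and with the null record in slot $t$. Their log-likelihood ratio is $\sum_r\langle v_r,z_r\rangle-s^2/2$, summed over the rounds of slot $t$. In the null run, each term is $\mathcal N(0,1/\sigma^2)$ given the past. The divergence is therefore $\mathbb E(L_1-\lambda)_+=\mathbb EX_+$. Hence (13) is an equality almost everywhere. Subtracting the conditional mean gives the statement for negative parts. ∎

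### C.2 Cancellation between permutations

A *placement* $(t,\pi)$ consists of a slot $t$ for the changed record and a bijection $\pi:[T]\setminus\{t\}\to[T-1]$. Its weight is $w(t,\pi)=\mu_t\prod_{l\ne t}R_{l,\pi(l)}$. With $W^\pm=\sum_{(t,\pi)}w(t,\pi)_\pm$, we have
$$T!\,(\mathcal P-\lambda\mathcal Q)=W^+-W^- .$$

Consider all $(t,t',\kappa)$ such that $t\ne t'$, $\kappa:[T]\to[T-1]$ is onto, and $\kappa(t)=\kappa(t')$. Each of them defines an edge from the placement $(t,\kappa|_{[T]\setminus\{t\}})$ to the placement $(t',\kappa|_{[T]\setminus\{t'\}})$. Along this edge we send the flow
$$R_\kappa\ \mathbb E\left[\frac{(\xi_{t,\kappa(t)})_+\,(\xi_{t',\kappa(t')})_-}{\max(S^+_\kappa,S^-_\kappa)}\ \middle|\ z\right],\qquad S_\kappa^\pm=\sum_{l=1}^T(\xi_{l,\kappa(l)})_\pm ,$$
with $0/0=0$.

A placement $(t,\pi)$ has one outgoing edge for each $t'\ne t$, on which $\kappa(t)=\pi(t')$. On all these edges the denominator is at least $S=\sum_{l\ne t}(\xi_{l,\pi(l)})_-$, which does not involve slot $t$. By conditional independence and Lemma C.1(b), the outgoing flow is at most
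$$(\mu_t)_+\prod_{l\ne t}R_{l,\pi(l)}\ \mathbb E\Big[\sum_{t'\ne t}\frac{(\xi_{t',\pi(t')})_-}{S}\ \Big|\ z\Big]\le w(t,\pi)_+ .$$
In the same way, the incoming flow is at most $w(t,\pi)_-$. So the total flow $\Gamma(z)$ is at most $\min(W^+,W^-)$, and
$$(W^+-W^-)_+\le W^+-\Gamma .$$

It remains to integrate over $z$. Let $X_1,\dots,X_T$ be independent copies of $X$, and put $S^\pm=\sum_t(X_t)_\pm$. By Lemma C.1,
$$\int W^+=T!\,\mathbb EX_+=(T-1)!\,\mathbb ES^+ .$$
For each $(t,t')$ there are $(T-1)!$ maps $\kappa$. Since $(X_t)_+(X_t)_-=0$, Lemma C.1(a) gives
$$\int\Gamma=(T-1)!\ \mathbb E\frac{S^+S^-}{\max(S^+,S^-)}=(T-1)!\ \mathbb E\min(S^+,S^-).$$
Therefore $H_\lambda(\mathcal P\|\mathcal Q)\le\frac1T\mathbb E(S^+-S^-)_+=h(\lambda)$. ∎

## D Proof of tightness

### D.1 Proof of Theorem 4(a)

We use the classical principle that a heavy-tailed sum becomes large through one large term. Put $\lambda=e^\varepsilon$ and $\gamma=\lambda-1$. Let $W$ be either $X_s(1,\lambda)$ or $L_2-\lambda L_1$. Both have mean $-\gamma$, finite variance and the same positive part. For $y>0$ put $G(y)=\Pr(W>y)$ and $\Pi(y)=\mathbb E(W-y)_+$.

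We have $G(y)=\Phi(-\zeta(y))$, where $\zeta$ inverts the map $z\mapsto e^{2sz-2s^2}-\lambda e^{sz-s^2/2}$ on the range where that map is positive. As $y\to\infty$, $\zeta(y)\sim\log y/(2s)$ and $\zeta'(y)\sim1/(2sy)$. Consequently
$$\log G(y)\sim\log\Pi(y)\sim-\frac{(\log y)^2}{8s^2},\qquad -\frac{G'(y)}{G(y)}=O\Big(\frac{\log y}y\Big).\tag{14}$$
Integrating the bound on $-G'$ from $y$ to $\infty$ gives $G(y)/\Pi(y)=O(\log y/y)$. Hence $\Pi(\gamma T+O(T^{0.95}))\sim\Pi(\gamma T)$.

Let $W_1,\dots,W_T$ be independent copies of $W$, and call a term *large* if it exceeds $M=T^{0.9}$. Bernstein's inequality for variables bounded above gives, for $k\le T$, $y>0$ and a constant $c_0>0$,
$$\Pr\Big(\sum_{t\le k}\min(W_t,M)>-\gamma k+y\Big)\le\exp\Big(-\frac{c_0y^2}{T+My}\Big).$$
For large $T$ it follows that
$$\mathbb E\Big(\sum_{t\le k}\min(W_t,M)+\gamma k-T^{0.95}\Big)_+\le e^{-T^{0.04}}.\tag{15}$$

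We split $\mathbb E(\sum_tW_t)_+$ according to the number of large terms.

- With no large term, the contribution is at most $e^{-T^{0.04}}$ by (15).
- With exactly one, it is at most $T\,\Pi(\gamma(T-1)-T^{0.95})+Te^{-T^{0.04}}$ by (15).
- With at least two, bound the sum by $T\max_tW_t$. By (14), the contribution is at most
$$T^3\,\mathbb E[W1_{\{W>M\}}]\,G(M)=\exp\Big(-(1.62+o(1))\frac{(\log T)^2}{8s^2}\Big).$$

Hence $\mathbb E(\overline W)_+\le(1+o(1))\Pi(\gamma T)$.

For the lower bound, consider for each $t$ the event that $W_t>\gamma T+T^{0.95}$, no other term is large, and the other terms sum to at least $-\gamma T-T^{0.95}$. These events are disjoint. The conditions on the other terms are independent of $W_t$, and they hold with probability $1-o(1)$ by (14) and Chebyshev's inequality. So $\mathbb E(\overline W)_+\ge(1-o(1))\Pi(\gamma T+T^{0.95})$. We conclude that $h(\lambda)\sim\delta_{\rm low}(\varepsilon)\sim\Pi(\gamma T)$.

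The second entry in the definition of $\delta_{\rm up}$ equals $\lambda\,\mathbb E(\overline{W'})_+$ with $W'=-X_s(1,1/\lambda)$. This variable has negative mean and finite variance, and $W'_+\le L_{-1}$. The analogue of (15) gives
$$\mathbb E(\overline{W'})_+\le e^{-T^{0.04}}+\mathbb E(L_{-1}-M)_+=\exp\Big(-(0.81+o(1))\frac{(\log T)^2}{2s^2}\Big)=o(\Pi(\gamma T)).$$
Thus $\delta_{\rm up}(\varepsilon)\sim\Pi(\gamma T)$ as well. ∎

### D.2 Proof of Theorem 4(b)

Here $s^2=c\log T$.

Let $c<1/2$ and choose $1<p<\min(2,1/(2c))$. The variable $X=X_s(1,1)$ is centered and satisfies $|X|\le L_2+L_{-1}$, so $\mathbb E|X|^p\le2^pe^{2p(p-1)s^2}$. For independent centered variables and $1\le p\le2$, von Bahr & Esseen (1965) show that $\mathbb E|\sum_tX_t|^p\le2\sum_t\mathbb E|X_t|^p$. Hence
$$\delta_{\rm up}(0)^p\le\mathbb E|\overline X|^p=O\big(T^{(p-1)(2pc-1)}\big)\to0 .$$

Let $c>1/2$. The quantity $\delta_{\rm low}(\varepsilon)$ is the divergence $H_{e^\varepsilon}$ between $\frac1T\sum_t\mathcal N(2se_t,I)$ and $\frac1T\sum_t\mathcal N(se_t,I)$, where $e_t$ are the coordinate vectors of $\mathbb R^T$. Choose $\theta$ with $\max(\sqrt2,\sqrt c)<\theta<2\sqrt c$. The event that some coordinate exceeds $\theta\sqrt{\log T}$ has probability tending to one under the first mixture, and to zero under the second. Hence $\delta_{\rm low}(\varepsilon)\to1$. ∎
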